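\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}

\title{The limiting density of a one-dimensional Riesz gas:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ particles on an interval, with Riesz repulsion of exponent $k\in(-1,2)$ and a confining potential of sufficient growth. We give a short proof that their statistical density converges to the equilibrium measure. The potential may be continuous, or lower semicontinuous if the minimal energy can be approached by bounded densities. The proof uses only the joint law of two particles. For the quadratic potential with a hard wall and $-1<k<1$, we obtain the limiting density from one change of variable and Euler's beta integral. The left large deviations of the rightmost particle follow in that case. The results are known, and the contribution is the proof.
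\end{abstract}

\section{Introduction}

In a one-dimensional Riesz gas, particles are held together by an external potential $Q$ and repel each other in pairs through
\[
V(x)=\begin{cases}\operatorname{sign}(k)\,|x|^k,&k\ne0,\\ \log|x|,&k=0.\end{cases}
\]
We assume $-1<k<2$ throughout, and $V(0)=-\infty$ if $k\le0$. The value $k=0$ gives the log-gas of random matrix theory, and $k=1$ gives the jellium model.

Let $\Sigma$ be a closed interval with non-empty interior. As in Bouali's paper \cite{B}, put $\epsilon=k$ for $k\ge0$ and $\epsilon=1+k$ for $k<0$, and equip $\Sigma^n$ with the probability measure
\[
\PP_n(dx)=\frac1{Z_{\Sigma,n}}\exp\Bigl(-n^{1+\epsilon}\sum_iQ(x_i)+n^{\epsilon}\sum_{i\ne j}V(x_i-x_j)\Bigr)dx_1\cdots dx_n .
\]
The \emph{statistical density} $\mu_n$ is the expectation of $\frac1n\sum_i\delta_{x_i}$, which by symmetry is the law of $x_1$. The \emph{energy} of a probability measure $\mu$ on $\Sigma$ is
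\[
E(\mu)=\iint h(x,y)\,\mu(dx)\mu(dy),\qquad h(x,y)=\tfrac12Q(x)+\tfrac12Q(y)-V(x-y),
\]
and its infimum is denoted by $E^*$.

The main result of \cite{B} identifies the limit of $\mu_n$, and it has two parts. The first \cite[Theorem 7.3]{B} says that $\mu_n$ converges to the unique minimizer $\mu^*$ of $E$. The second \cite[Theorem 6.3]{B} computes $\mu^*$ for $Q(x)=x^2$, $\Sigma=[\omega,\infty)$ and $-1<k<1$. When the wall at $\omega$ pushes on the gas, the density is proportional to
\[
(\omega+L-t)^{\frac{1-k}2}(t-\omega)^{-\frac{1+k}2}\Bigl(t-k\omega+\frac{1-k}2L\Bigr),\qquad \omega<t<\omega+L,
\]
where $L$ is fixed by the total mass. We prove the two parts as Theorems \ref{conv} and \ref{wall}. We do not revisit the Ullman and Marchenko--Pastur examples of \cite{B}.

For the first part we keep the growth condition of \cite{B}, and for $k<0$ we spell out the integrability of $e^{-\lambda Q}$ without which $\PP_n$ is undefined. The statement in \cite{B} allows any lower semicontinuous $Q$, and in that generality it is false (Remark \ref{lsc}). Its proof assumes that $E^*$ can be approached by regular densities. We prove convergence whenever this property holds, and we verify the property for every continuous $Q$.

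Convergence theorems of this kind have three standard proofs. One uses minimizing configurations, truncated kernels and concentration on sets of low energy \cite{J}, and is the one followed in \cite{B}. Another goes through a large deviation principle on the space of measures \cite{BG,CGZ,GZ}. The third passes to the limit in the marginals of all orders and decomposes that limit by the de Finetti--Hewitt--Savage theorem \cite{MS,KS}.

Our argument is closest to the third, but it keeps only the law of $(x_1,x_2)$. Since $\EE|\sum_i\varphi(x_i)|^2\ge0$, every limit of these laws is positive semidefinite. We show that the \emph{linear} functional $\int h\,d\pi$ has exactly one minimizer among positive semidefinite laws $\pi$, namely $\mu^*\otimes\mu^*$. This one statement gives the existence and uniqueness of $\mu^*$, and with two applications of Jensen's inequality it gives convergence. No truncation, concentration estimate, measure on the space of measures or representation theorem is needed. The idea that a positive Fourier transform makes independence optimal comes from Cotar, Friesecke and Pass \cite{CFP}; see also Petrache \cite{P}. They work with infinite exchangeable sequences and use de Finetti's theorem. The Gaussian representation of $V$ goes back to Schoenberg \cite{S}. The lower bound on $Z_{\Sigma,n}$ and the conditioning argument for compact support are standard \cite{J,ST}.

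The density at a wall was found by Dean and Majumdar \cite{DM} for $k=0$. For $-1<k<1$ it was found by Kethepalli et al.\ \cite{K1} from Sonin's inversion formula, and the rightmost particle is studied in \cite{K2}. The proof in \cite{B} quotes an integral identity for Jacobi polynomials. Recent work on related equilibrium problems uses Gegenbauer polynomials \cite{F} or hypergeometric functions \cite{BLY}. We use instead a two-to-one substitution, after which only the sum and the product of the roots of a quadratic equation remain. The three integrals that we evaluate are classical, and go back to P\'olya and Szeg\H{o} \cite{PS}. Summing over the roots of a substitution is also an old device, due to Boole \cite{Bo} and used for beta integrals by Dixon and Anderson \cite{Di,A}. We have not seen it applied to this problem.

\section{Repulsion and positive couplings}\label{s2}

Put $w(x)=4|x|^k$ for $k>0$, $w(x)=\log(1+x^2)$ for $k=0$, and $w=0$ for $k<0$. In each case $V(x-y)\le\frac12w(x)+\frac12w(y)$. We make two assumptions.
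\begin{itemize}
\item[$(H_1)$] $Q:\Sigma\to(-\infty,\infty]$ is lower semicontinuous, and $E^*<\infty$.
\item[$(H_2)$] $G(x):=Q(x)-w(x)\to\infty$ as $|x|\to\infty$ in $\Sigma$.
\end{itemize}
The condition $E^*<\infty$ holds whenever $Q$ is bounded on some subinterval. Adding a constant to $Q$ changes none of our assertions, so we assume $G\ge0$ in the general arguments. Then $Q\ge w\ge0$, the kernel $h$ is lower semicontinuous, and
\begin{equation}\label{hG}
h(x,y)\ge\tfrac12G(x)+\tfrac12G(y)\ge0 .
\end{equation}

\begin{definition}
A \emph{positive coupling} is a symmetric probability measure $\pi$ on $\Sigma^2$ such that $\int\varphi(x)\overline{\varphi(y)}\,d\pi\ge0$ for every bounded continuous $\varphi:\Sigma\to\mathbb C$. We write $\CC$ for the set of positive couplings, and $J(\pi)=\int h\,d\pi$.
\end{definition}

The set $\CC$ is convex and weakly closed. It contains every product $\mu\otimes\mu$, and $J(\mu\otimes\mu)=E(\mu)$. It is also stable under conditioning on $K^2$ for closed $K$, because $\varphi\mathbf 1_K$ is a bounded pointwise limit of continuous functions.

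\begin{theorem}\label{min}
Under $(H_1)$ and $(H_2)$, the functional $J$ has a unique minimizer on $\CC$. It has the form $\mu^*\otimes\mu^*$, where $\mu^*$ is carried by a compact set on which $Q$ is bounded. In particular $\mu^*$ is the unique minimizer of $E$, and $\min_\CC J=E^*$.
\end{theorem}

We call $\mu^*$ the \emph{equilibrium measure}. The proof uses two lemmas. Write $\phi_Y(t)=\EE e^{itY}$.

\begin{lemma}\label{fourier}
Let $Y,Y'$ be bounded symmetric random variables with $\phi_Y\ge\phi_{Y'}$. Then $\EE V(Y)\le\EE V(Y')$. If the two sides are finite and equal, then $\phi_Y=\phi_{Y'}$.
\end{lemma}

\begin{proof}
For a suitable constant $\gamma>0$,
\[
V(x)=V(1)+\gamma\int_0^\infty\bigl(e^{-s}-e^{-sx^2}\bigr)s^{-1-k/2}\,ds .
\]
Indeed, both sides agree at $|x|=1$, and their derivatives in $x^2$ are positive multiples of $|x|^{k-2}$. The case $x=0$ follows by monotone convergence. For $|x|\le R$ the integrand is at most its value at $x=R$, which is integrable. So we may substitute $Y$ or $Y'$ and take expectations under the integral. Finally,
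\[
\EE e^{-sY^2}-\EE e^{-sY'^2}=\frac1{\sqrt{4\pi s}}\int_\R\bigl(\phi_Y(t)-\phi_{Y'}(t)\bigr)e^{-t^2/(4s)}\,dt
\]
is non-negative, and it is positive for every $s$ unless $\phi_Y=\phi_{Y'}$.
\end{proof}

\begin{lemma}\label{decor}
Let $\pi\in\CC$ have marginal $\rho$, carried by a compact set on which $Q$ is bounded, and let $J(\pi)<\infty$. Then $E(\rho)\le J(\pi)$, with equality only if $\pi=\rho\otimes\rho$.
\end{lemma}

\begin{proof}
Consider the Hermitian form $\Lambda(\varphi,\psi)=\int\varphi(x)\overline{\psi(y)}\,d(\pi-\rho\otimes\rho)$. Applying the definition of $\CC$ to $\varphi-\int\varphi\,d\rho$ shows that $\Lambda(\varphi,\varphi)\ge0$. Let $Y$ and $Y'$ be the difference $x-y$ under $\pi$ and under $\rho\otimes\rho$. With $e_t(x)=e^{itx}$,
\[
\phi_Y(t)-\phi_{Y'}(t)=\Lambda(e_t,e_t)\ge0,\qquad J(\pi)-E(\rho)=\EE V(Y')-\EE V(Y).
\]
Lemma \ref{fourier} gives the inequality. In the case of equality, $\Lambda(e_t,e_t)=0$ for all $t$. By Cauchy--Schwarz $\Lambda(e_s,e_t)=0$ for all $s,t$, so $\pi$ and $\rho\otimes\rho$ have the same Fourier transform.
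\end{proof}

\begin{proof}[Proof of Theorem \ref{min}]
Let $J^*=\inf_\CC J$, so that $0\le J^*\le E^*<\infty$.

a) \emph{Existence.} By \eqref{hG} and $(H_2)$, the sets $\{J\le\text{const}\}$ are tight. Since $h\ge0$ is lower semicontinuous, $J$ is weakly lower semicontinuous. By Prokhorov's theorem the infimum is attained.

b) \emph{Compact support.} Fix $M>2J^*$. The set $K=\{G\le M\}$ is compact, $Q$ is bounded on it, and $h\ge M/2$ outside $K^2$. Let $\pi$ be a minimizer and $p=1-\pi(K^2)$. Conditioning on $K^2$ if $p<1$, we get $J^*\ge(1-p)J^*+pM/2$. Hence $p=0$.

c) \emph{Uniqueness.} By b) and Lemma \ref{decor}, every minimizer is the square of its marginal. If $\mu\otimes\mu$ and $\nu\otimes\nu$ are minimizers, so is their average, which therefore equals $\frac{\mu+\nu}2\otimes\frac{\mu+\nu}2$. This says that $(\mu-\nu)\otimes(\mu-\nu)=0$, so $\mu=\nu$.
\end{proof}

\begin{remark}
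Theorem 2.4 of \cite{B} concerns the minimizer of $E$ for a general real negative definite $V$. There $Q$ is continuous, $Q-4V\to\infty$, and $\iint V(x-y)\,d\sigma\,d\sigma<0$ for non-zero compactly supported $\sigma$ of mass zero. For continuous $V$ the same steps apply. Normalize $V(0)=0$. Then $\sqrt V$ is subadditive, so \eqref{hG} holds with $w=4V$. Steps a) and b) work on the set of products $\mu\otimes\mu$, and uniqueness follows from
\[
E\bigl(\tfrac{\mu+\nu}2\bigr)=\tfrac12E(\mu)+\tfrac12E(\nu)+\tfrac14\iint V(x-y)\,d(\mu-\nu)\,d(\mu-\nu).
\]
Lower semicontinuity of $V$ would not be enough. For $V=|x|+\mathbf 1_{x\ne0}$ and $Q=5|x|$ on $\R$, the infimum $-1$ is not attained. We do not use this remark below.
\end{remark}

\section{Recognizing the equilibrium measure}

The classical sufficient condition for equilibrium also follows from Lemma \ref{decor}.

\begin{proposition}\label{EL}
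Assume $(H_1)$ and $(H_2)$. Let $\nu$ be a probability measure on $\Sigma$ with compact support, on which $Q$ is bounded. Suppose that, for some $S\in\R$, the function
\[
F(x)=\tfrac12Q(x)-\int V(x-t)\,\nu(dt)
\]
equals $S$ on the support of $\nu$ and is at least $S$ on $\Sigma$. Then $\nu=\mu^*$ and $E^*=S+\frac12\int Q\,d\nu$.
\end{proposition}

\begin{proof}
Integrating $F$ against $\nu$ and against $\mu^*$ gives
\[
E(\nu)=S+\tfrac12\int Q\,d\nu\le\iint h\,d\nu\,d\mu^* .
\]
Lemma \ref{decor}, applied to $\frac12(\nu\otimes\nu+\mu^*\otimes\mu^*)$, gives $2\iint h\,d\nu\,d\mu^*\le E(\nu)+E^*$. Hence $E(\nu)\le E^*$.
\end{proof}

\section{Density of particles at a wall}

In this section $-1<k<1$, $Q(x)=x^2$ and $\Sigma=[\omega,\infty)$. Let $\kappa=|k|$ for $k\ne0$ and $\kappa=1$ for $k=0$, and put
\[
a=\frac{1-k}2\in(0,1),\qquad C_k=\frac{2\pi a}{\sin\pi a},\qquad
\omega_k=\Biggl(\frac{\kappa\,C_k\,\Gamma(\frac{4-k}2)}{\sqrt\pi\,\Gamma(\frac{3-k}2)}\Biggr)^{\frac1{2-k}}.
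\]

\begin{theorem}\label{wall}
Let $\omega\ge-\omega_k$. There is a unique $L>0$ such that
\begin{equation}\label{L}
L^{1-k}D=(2\omega_k)^{2-k},\qquad\text{where }D=(3-k)L+2(2-k)\omega .
\end{equation}
With $\beta=\omega+L$, the function
\begin{equation}\label{g}
g(t)=\frac1{\kappa C_k}(\beta-t)^{a}(t-\omega)^{a-1}(t-k\omega+aL),\qquad\omega<t<\beta,
\end{equation}
is a probability density. For some constant $S$,
\begin{equation}\label{F}
F(x)=\frac{x^2}2-\int_\omega^\beta V(x-t)g(t)\,dt\quad
\begin{cases}=S,&\omega\le x\le\beta,\\ \ge S,&x\ge\beta.\end{cases}
\end{equation}
The equilibrium measure is $g(t)\,dt$, and for $k\neq0$ its energy is
\begin{equation}\label{En}
\begin{split}
E^*_\omega={}&\omega^2-\frac{L\bigl((3-k)L+4(1-k)\omega\bigr)}{8k}\\
&+\frac LD\Bigl((1-k)\omega^2+\frac{5-3k}4\,\omega L+\frac{(3-k)^2}{8(4-k)}L^2\Bigr).
\end{split}
\end{equation}
For $\omega\le-\omega_k$, and also for $\Sigma=\R$, the equilibrium measure has density $(\omega_k^2-t^2)^a/(\kappa C_k)$ on $[-\omega_k,\omega_k]$.
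\end{theorem}

The two ranges of $\omega$ must be separated, because \eqref{g} is negative near the wall when $\omega<-\omega_k$. Formula \eqref{En} agrees with the first expression in \cite[Theorem 6.3]{B}, once a factor $L$ that appears in the proof there is restored to the statement. For $k=0$, equation \eqref{L} gives $L=\frac23(\sqrt{\omega^2+6}-\omega)$, and \eqref{g} is the Dean--Majumdar density.

The theorem rests on the following computation.

\begin{lemma}\label{vieta}
Let $\omega<x<\beta$ be arbitrary real numbers. Put $q(t)=(t-\omega)(\beta-t)$, $q_0=q(x)$, $q_1=q'(x)$, and
\[
\langle p\rangle=\frac{\sin\pi a}\pi\int_\omega^\beta p(t)\,|x-t|^k\,q(t)^{a-1}\,dt .
\]
Then
\[
\langle1\rangle=1,\qquad\langle t-x\rangle=(1-a)q_1,\qquad
\langle(t-x)^2\rangle=(1-a)q_0+\tfrac12(1-a)(2-a)q_1^2 .
\]
\end{lemma}

\begin{proof}
Write $y=t-x$, so that $q(t)=q_0+q_1y-y^2$, and substitute
\[
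v=\frac{y^2}{y^2+q(t)},\qquad\text{that is,}\qquad y^2-vq_1y-vq_0=0 .
\]
For $0<v<1$ this equation has one positive root $y_+$ and one negative root $y_-$, and at both $q(t)=y^2(1-v)/v>0$. So $x+y_+$ and $x+y_-$ are smooth bijections from $(0,1)$ onto $(x,\beta)$ and $(\omega,x)$. They start at $x$, so $|y_\pm|$ increase with $v$. Since $k+2(a-1)=-1$, on each branch
\[
|x-t|^kq(t)^{a-1}\,|dt|=\Bigl(\frac{1-v}v\Bigr)^{a-1}\frac{dy}y .
\]
We add the two branches, using $y_+y_-=-vq_0$, $\;y_++y_-=vq_1$ and $y_+^2+y_-^2=v^2q_1^2+2vq_0$:
\[
\sum_\pm\frac{dy_\pm}{y_\pm}=\frac{dv}v,\qquad\sum_\pm dy_\pm=q_1\,dv,\qquad\sum_\pm y_\pm\,dy_\pm=(q_0+vq_1^2)\,dv .
\]
The three brackets are therefore the integrals of $1$, $\;vq_1$ and $vq_0+v^2q_1^2$ against $\frac{\sin\pi a}\pi v^{-a}(1-v)^{a-1}dv$. By Euler's beta integral, this measure has mass $1$ and first two moments $1-a$ and $\frac12(1-a)(2-a)$.
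\end{proof}

\begin{proof}[Proof of Theorem \ref{wall}]
Put $c=a(2\omega+L)=a(\omega+\beta)$. The last factor in \eqref{g} is $t-\omega+c$, so
\[
\kappa C_k\,g(t)=q(t)^{a-1}\bigl(q(t)+c(\beta-t)\bigr).
\]

a) \emph{Mass and sign.} With $B$ the beta function, for $j=0,1,2$,
\begin{equation}\label{mom}
m_j:=\int_\omega^\beta(t-\omega)^jg(t)\,dt=\frac{L^{2a+j}B(a+j,a+1)}{\kappa C_k}\Bigl(\frac{a+j}{2a+1+j}L+c\Bigr).
\end{equation}
Hence $m_0=L^{1-k}D\,B(a+1,a+1)/(\kappa C_k)$. By the duplication formula, $\kappa C_k/B(a+1,a+1)=(2\omega_k)^{2-k}$, so \eqref{L} says exactly that $m_0=1$.

On the half-line where $L>0$ and $D>0$, the product $L^{1-k}D$ increases from $0$ to $\infty$. Thus \eqref{L} has a unique solution. If $\omega\ge0$, then $c>0$. If $\omega<0$, the product equals $(-2\omega)^{2-k}$ at $L=-2\omega$, so $c\ge0$ exactly when $\omega\ge-\omega_k$. Therefore $g\ge0$.

b) \emph{On the support.} This step is valid for any $L>0$. Let $\omega<x<\beta$. By Lemma \ref{vieta},
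\[
P(x):=\bigl\langle q(t)+c(\beta-t)\bigr\rangle=a\,q(x)+\tfrac12a(1-a)q'(x)^2+c\bigl(\beta-x-(1-a)q'(x)\bigr).
\]
Since $q'(x)=\omega+\beta-2x$, we find $P'(x)=k\bigl(c-aq'(x)\bigr)=2akx$. For $k\ne0$ we have $F(x)=x^2/2-P(x)/(2ak)$, so $F$ is constant on $(\omega,\beta)$. Evaluating the polynomial $P$ at $\omega$ gives the constant:
\begin{equation}\label{S}
S=\frac{\omega^2}2-\frac{L\bigl((3-k)L+4(1-k)\omega\bigr)}{8k}.
\end{equation}
For $k=0$, keep $\omega$, $L$ and $x,x'\in(\omega,\beta)$ fixed, and let $k\to0$ in the identity just proved,
\[
\int_\omega^\beta\frac{|x-t|^k-|x'-t|^k}k\;|k|g(t)\,dt=\frac{x^2-x'^2}2 .
\]
For $|k|\le\frac18$ the integrand is dominated by a multiple of $(|x-t|^{-1/4}+|x'-t|^{-1/4})(t-\omega)^{-3/4}$. The limit is $F(x)=F(x')$ for $k=0$.

To include the endpoints, choose $r$ with $\max(0,-k)<1/r<a$. Then $V\in L^r_{\rm loc}$, while $g$ has compact support and lies in $L^{r/(r-1)}$. So their convolution, and hence $F$, is continuous on $\R$.

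c) \emph{Beyond the support.} Since $g\ge0$, for $x>\beta$ we have
\[
F'(x)=x-\kappa\int_\omega^\beta(x-t)^{-2a}g(t)\,dt\ge\beta-\kappa\int_\omega^\beta(\beta-t)^{-2a}g(t)\,dt=\beta-\frac{aL+c}{2a}=0,
\]
where the last integral is again a beta integral. This proves \eqref{F}, and Proposition \ref{EL} shows that $g(t)\,dt$ is the equilibrium measure.

d) \emph{Energy.} By \eqref{mom} and \eqref{L},
\[
m_1=\frac LD\Bigl(\frac L2+c\Bigr),\qquad m_2=\frac{L^2}{2D}\Bigl(\frac{a+2}{2a+3}L+c\Bigr).
\]
Inserting these and \eqref{S} in $E^*_\omega=S+\frac12(\omega^2+2\omega m_1+m_2)$ gives \eqref{En}.

e) \emph{Inactive wall.} At $\omega=-\omega_k$ we have $L=2\omega_k$ and $c=0$, so $g(t)=(\omega_k^2-t^2)^a/(\kappa C_k)$. Then $F$ is even, and $F\ge S$ on all of $\R$. Proposition \ref{EL} now applies on every $\Sigma$ that contains $[-\omega_k,\omega_k]$.
\end{proof}

\section{Convergence of the statistical density}

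We return to $-1<k<2$ and to general $\Sigma$ and $Q$, with two more assumptions.
\begin{itemize}
\item[$(H_3)$] If $k<0$, then $\int_\Sigma e^{-\lambda Q}dx<\infty$ for some $\lambda>0$.
\item[$(H_4)$] $E^*$ is the infimum of $E(f\,dx)$ over bounded, compactly supported probability densities $f$ on $\Sigma$.
\end{itemize}
Assumption $(H_3)$ costs nothing. For $k<0$ the kernel $V$ vanishes at infinity, so fixing $x_2,\dots,x_n$ shows that $Z_{\Sigma,n}$ can be finite and positive only if $(H_3)$ holds. For $k\ge0$ the integral is finite with $\lambda=1$, because $Q\ge w$.

\begin{theorem}\label{conv}
Assume $(H_1)$--$(H_3)$, and assume that $Q$ is continuous or, more generally, that $(H_4)$ holds. Then, for every bounded continuous $\varphi$ on $\Sigma$,
\[
\lim_{n\to\infty}\int\varphi\,d\mu_n=\int\varphi\,d\mu^* .
\]
Moreover $\frac1n\sum_i\varphi(x_i)\to\int\varphi\,d\mu^*$ in mean square, and $n^{-2-\epsilon}\log Z_{\Sigma,n}\to-E^*$.
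\end{theorem}

A continuous $Q$ may take the value $+\infty$. We first check that continuity is a special case of $(H_4)$.

\begin{lemma}\label{approx}
If $Q$ is continuous and satisfies $(H_1)$ and $(H_2)$, then $(H_4)$ holds.
\end{lemma}

\begin{proof}
Let $X$ have law $\mu^*$, and let $U$ be independent of $X$ and uniform on a compact subinterval of $\Sigma$. For $0<\delta<1$, the variable $X_\delta=(1-\delta)X+\delta U$ has a bounded, compactly supported density on $\Sigma$. Since $Q$ is continuous and bounded near the support of $\mu^*$, we have $\EE Q(X_\delta)\to\EE Q(X)$ as $\delta\to0$.

Let primes denote independent copies. The characteristic function of $X_\delta-X'_\delta$ is at most that of $(1-\delta)(X-X')$. By Lemma \ref{fourier} and the scaling of $V$,
\[
\EE V(X_\delta-X_\delta')\ge\EE V\bigl((1-\delta)(X-X')\bigr)\longrightarrow\EE V(X-X').
\]
So the energy of the law of $X_\delta$ tends to $E^*$.
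\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Let $\pi_n$ be the law of $(x_1,x_2)$ under $\PP_n$. Put
\[
b=n^\epsilon,\qquad N=b\,n(n-1),\qquad H=b\sum_{i\ne j}h(x_i,x_j)\ge0 .
\]
The density of $\PP_n$ is $Z_{\Sigma,n}^{-1}\exp(-H-b\sum_iQ(x_i))$, and $\EE H=NJ(\pi_n)$. For large $n$ we have $b\ge\lambda$, and hence $\int_\Sigma e^{-bQ}dx\le C:=\int_\Sigma e^{-\lambda Q}dx$. In particular $Z_{\Sigma,n}\le C^n$.

Let $f$ be a density as in $(H_4)$, with finite energy. Jensen's inequality, first under $f^{\otimes n}$ and then under $\PP_n$, gives
\[
Z_{\Sigma,n}\ge\exp\Bigl(-NE(f\,dx)-n\int(bQ+\log f)f\,dx\Bigr),\qquad
Z_{\Sigma,n}\,e^{NJ(\pi_n)}\le Z_{\Sigma,n}\,\EE e^{H}\le C^n .
\]
The integrals $\int Qf$ and $\int f\log f$ are finite, so
\begin{equation}\label{sand}
J(\pi_n)-O(1/n)\le-\frac1N\log Z_{\Sigma,n}\le E(f\,dx)+O(1/n).
\end{equation}
By $(H_4)$, $\limsup J(\pi_n)\le E^*$. By \eqref{hG}, the sequence $(\pi_n)$ is therefore tight, and every limit point $\pi$ satisfies $J(\pi)\le E^*$ by lower semicontinuity.

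For bounded continuous $\varphi$,
\begin{equation}\label{var}
0\le\EE\Bigl|\frac1n\sum_i\varphi(x_i)\Bigr|^2=\frac1n\int|\varphi|^2d\mu_n+\frac{n-1}n\int\varphi(x)\overline{\varphi(y)}\,d\pi_n .
\end{equation}
Passing to the limit shows that $\pi\in\CC$. By Theorem \ref{min}, $\pi=\mu^*\otimes\mu^*$. Thus $\pi_n\to\mu^*\otimes\mu^*$, and taking marginals gives $\mu_n\to\mu^*$.

Convergence in mean square follows from \eqref{var} applied to $\varphi-\int\varphi\,d\mu^*$. Finally $\liminf J(\pi_n)\ge E^*$ by lower semicontinuity, so \eqref{sand} and $(H_4)$ give the limit of $N^{-1}\log Z_{\Sigma,n}$.
\end{proof}

\begin{remark}\label{lsc}
Assumption $(H_4)$ is the approximation property invoked without proof at the end of the proof of \cite[Proposition 7.2]{B}. It cannot simply be dropped. Take $k=1$, $\Sigma=\R$, $Q(x)=x^2$ for $x\ne0$, and $Q(0)=-1$. This $Q$ satisfies $(H_1)$--$(H_3)$. Since $Q(x)\ge2|x|-1$, we have $h\ge-1=E(\delta_0)$, so $\mu^*=\delta_0$.

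However, $\PP_n$ is the same as for the potential $x^2$, so $\mu_n$ converges to the equilibrium measure of $x^2$. That measure is not $\delta_0$: for the potential $x^2$, the measure $\delta_0$ has energy $0$ and the uniform law on $[-1,1]$ has energy $-\frac13$.
\end{remark}

\section{The rightmost particle}

We now combine the two theorems. As before, $E^*_\omega$ is the minimal energy on $[\omega,\infty)$.

\begin{corollary}
Let $-1<k<1$ and $Q(x)=x^2$. On $\Sigma=[\omega,\infty)$ and on $\Sigma=\R$, the statistical density converges weakly to the measure given in Theorem \ref{wall}. On $\Sigma=\R$, for every real $z$,
\[
\lim_{n\to\infty}-\frac1{n^{2+\epsilon}}\log\PP_n\bigl(\max_ix_i\le z\bigr)=E^*_{-z}-E^*_{-\omega_k}.
\]
The limit is zero for $z\ge\omega_k$. For $z<\omega_k$ and $k\ne0$ it is given explicitly by \eqref{En}.
\end{corollary}

\begin{proof}
The potential is continuous and satisfies $(H_1)$--$(H_3)$, so Theorem \ref{conv} applies. By the symmetry $x\mapsto-x$, the probability equals $Z_{[-z,\infty),n}/Z_{\R,n}$. By Theorem \ref{wall}, the minimal energy on $\R$ is $E^*_{-\omega_k}$.
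\end{proof}

\end{document}
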